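# Sharp Comparison of Exponential and Linear Approximating Families for Repeated Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a change of scale can alter the number of principal components needed to describe a population of densities. Components of the log-densities generate exponential families, and components of the densities themselves generate linear families. Suppose that the densities are uniformly bounded above and below and have uniformly bounded derivatives. If $K$ components leave a variance of order $K^{-2a}$ unexplained on one of the two scales, where $a>1$, then they leave at most $K^{-2\beta(a)+o(1)}$ on the other, with

$$\beta(a)=a-\max_{l\in\mathbb N}\frac{l-1}{\{a/(a-1)\}^{l}-1}.$$

This exponent is attained in both directions for every $a$, and $\beta(a)\sim\sqrt{2a}$ as $a\to\infty$. For independent light-tailed component scores the sharp exponent is $\{2a+\beta(a)\}/3$. We also treat higher smoothness and all power transformations, and determine the resulting worst-case rate exponent of linear estimators of a new density.

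## 1 Introduction

A small sample from one subpopulation can be supplemented by data from many others if their densities lie near a common family of low dimension. Such families are usually found by functional principal component analysis (FPCA), and the analyst must first choose the scale on which to apply it. Our aim is to determine how much can depend on this choice.

Several scales are in use. Kneip and Utikal (2001) analyzed the densities directly. Srivastava et al. (2007) worked with square roots, and Delicado (2011), Hron et al. (2016) and Steyer and Greven (2023) with centered logarithms. Petersen and Müller (2016) developed a general transformation approach, and reported examples in which transforming raises the fraction of variance explained. Qiu, Dai and Zhu (2020) used the first $K$ eigenfunctions of the log-densities as the sufficient statistics of an exponential family $\mathcal P_K$, within which sparsely observed subpopulations are fitted. The bias term in their convergence rate is the eigenvalue tail $\sum_{k>K}\lambda_k$.

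We ask what the decay of this tail implies about the tail on another scale. On densities bounded above and below, the logarithm and the power transformations are bi-Lipschitz in $L^2$ and preserve smoothness. One might therefore expect all scales to give the same polynomial rate. They do not, but the rates constrain each other, and the constraint can be found exactly.

The closest results known to us concern Kolmogorov widths. Cohen and DeVore (2016) proved that a holomorphic map between Banach spaces lowers the polynomial decay exponent of the widths by at most one. Li and Zhang (2026) showed that it does not lower the exponent at all. These theorems do not apply to FPCA, because an eigenvalue tail is a mean square error in $L^2$ and exponentiation is not holomorphic on that space. We find that the loss in the exponent can be arbitrarily large. Entrywise transformations have also been studied for their effect on matrix rank (Alon 2009) and on spiked random matrices (Feldman 2023).

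The source of the loss is easy to describe. Let a log-density be the sum of a coarse pattern with $n_1$ random coefficients and a fine pattern with $n_2$ random coefficients, the fine pattern being repeated in every cell of the coarse one. Then $n_1+n_2$ components describe the log-density. The density contains the product of the patterns, which needs $n_1n_2$ components. Further layers widen the gap, but a bound on the derivative forces fine layers to be small. The integer $l$ in the formula for $\beta$ is the number of layers.

The main work is to show that no other mechanism does worse. A truncated Karhunen–Loève expansion of a bounded process need not obey a comparable bound, so low-rank approximations cannot simply be multiplied together. We overcome this with a product inequality, Lemma A.3, which requires no assumption on the eigenfunctions or the scores.

Section 2 defines the exponents and constructs the extremal populations, and Section 3 gives numerical values. The theorems are stated in Section 4 and proved in the appendices.

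## 2 Models and Methods

### 2.1 Setup and Goals

Let $p$ be a positive random density on $\mathcal T=[0,1]$. Its law is called the population. Define

$$\psi_0p=\log p-\int_{\mathcal T}\log p,\qquad \psi_\alpha p=p^\alpha\quad(\alpha\ne0).$$

Write the Karhunen–Loève expansion of $\psi_\alpha p$ as $\mu+\sum_k\eta_k\varphi_k$, with eigenvalues $\lambda_1^{(\alpha)}\ge\lambda_2^{(\alpha)}\ge\cdots$. Its first $K$ terms generate the exponential family $\mathcal P_K$ if $\alpha=0$ and a linear family if $\alpha=1$. These are the two flat structures of information geometry (Amari 2016). The unexplained variance and its decay exponent are

$$\Lambda_\alpha(K)=\sum_{k>K}\lambda_k^{(\alpha)},\qquad a_\alpha=\sup\{a:\Lambda_\alpha(K)=O(K^{-2a})\}.$$

Since the eigenvalues are monotone, $\Lambda_\alpha(K)\asymp K^{-2a}$ is equivalent to $\lambda_k^{(\alpha)}\asymp k^{-2a-1}$. Our goal is to compare $a_\alpha$ and $a_\gamma$ for $\alpha\ne\gamma$.

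The two scales are related by

$$\psi_\gamma p=c_1\Phi(\psi_\alpha p)+c_2,\qquad
\Phi(x)=\begin{cases}e^{\gamma x},&\alpha=0,\\ \alpha^{-1}\log x,&\gamma=0,\\ x^{\gamma/\alpha},&\alpha\gamma\ne0.\end{cases}\tag{2.1}$$

The random variables $c_1,c_2$ do not depend on $t\in\mathcal T$, and $c_1$ lies between positive constants whenever $p$ does. Let $d=d(\alpha,\gamma)\ge2$ be the degree of $\Phi$ if $\Phi$ is a polynomial, and let $d=\infty$ otherwise. Thus $d=\infty$ in both directions between densities and log-densities, while $d=2$ from square roots to densities.

### 2.2 Conversion Exponents

Fix an integer $s\ge1$, which will be the number of bounded derivatives. For $a>s$ and $l=1,2,\dots$, put

$$\rho=1-\frac sa,\qquad \tau_l=\frac{s}{\rho^{-l}-1},\qquad b_l=a-(l-1)\tau_l,$$

and define

$$\beta_d(a)=\min_{1\le l\le d}b_l,\qquad \bar\beta_d(a)=\frac{2sa+\beta_d(a)}{2s+1}.\tag{2.2}$$

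We have $b_1=a$, $b_l<a$ for $l\ge2$, and $b_l\to a$ as $l\to\infty$. For $d\ge2$ the minimum is therefore attained at a finite $l\ge2$. The subscript is omitted when $d=\infty$.

### 2.3 Constructing Extremal Populations

Given $l$, set $y_i=(\rho^{-i}-1)/(\rho^{-l}-1)$ for $0\le i\le l$, and $x_i=y_i-y_{i-1}>0$. Direct calculation gives

$$\sum_{i=1}^lx_i=1,\qquad ax_i=sy_i+\tau_l,\qquad b_l=\tau_l+s\sum_{i=1}^ly_i.\tag{2.3}$$

For the construction, take an $l$ that attains the minimum in (2.2).

Choose a $C^\infty$ function $\chi$ with compact support in $(0,1)$, with $\int\chi=0$ and $\chi=1$ on $[1/3,2/3]$. Let $\chi_I$ be its copy on an interval $I$ under the affine change of variable.

For $R\in\{2,4,8,\dots\}$, put $n_i=\lceil R^{x_i}\rceil$. Divide $\mathcal T$ into $n_1$ equal intervals $I_{m_1}$. For $i=2,\dots,l$, divide the middle third of each $I_{m_1\dots m_{i-1}}$ into $n_i$ equal intervals $I_{m_1\dots m_i}$. With independent symmetric signs $\xi_{i,m}\in\{-1,1\}$, define

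$$\phi_{i,m}=\sum_{m_1,\dots,m_{i-1}}\chi_{I_{m_1\dots m_{i-1}m}},\qquad
F_R=\sum_{i=1}^lR^{-sy_i}\sum_{m=1}^{n_i}\xi_{i,m}\phi_{i,m}.\tag{2.4}$$

We take these blocks to be independent and combine them in two ways. In both, $A>0$ is a small constant.

*Rare variation.* Independently of the signs, draw $R$ with probability proportional to $R^{-2\tau_l}$, and put $F=AF_R$.

*Localized variation.* Choose disjoint intervals $T_R\subset\mathcal T$ of lengths $h_R=c(\log R)R^{-2\tau_l/(2s+1)}$, with $c>0$ small. On $T_R$, let $F$ be the copy of $F_R$ multiplied by $A_R=AR^{-\tau_l}h_R^{-1/2}$. Put $F=0$ elsewhere.

In either case, take $p\propto e^F$ if $\alpha=0$ and $p\propto(1+F)^{1/\alpha}$ otherwise.

## 3 Numerical Illustration

The table evaluates (2.2) for $s=1$.

| $a$ | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $\beta(a)$, between densities and log-densities | 1.67 | 2.16 | 2.90 | 4.23 | 9.80 |
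| Number of layers attaining $\beta(a)$ | 2 | 3 | 3 | 5 | 10 |
| $\bar\beta(a)$, the same with light-tailed scores | 1.89 | 2.72 | 4.30 | 8.08 | 36.60 |
| $\beta_2(a)$, from square roots to densities | 1.67 | 2.20 | 3.22 | 5.74 | 25.75 |

When $a=10$, for example, matching the accuracy of $K$ components on one scale can take about $K^{2.36}$ components on the other. With light-tailed scores the worst case is about $K^{1.24}$.

## 4 Theoretical Results

All results concern the population quantities, so the error from estimating eigenfunctions is not included. We use the following condition. For $s=1$ it is condition (A1) of Petersen and Müller (2016) and of Qiu et al. (2020).

**(A1)** There is a constant $M>1$ such that, almost surely, $p$ is $s$ times continuously differentiable, $\|1/p\|_\infty\le M$, and $\|p^{(j)}\|_\infty\le M$ for $0\le j\le s$.

Piecewise polynomial approximation shows that (A1) implies $a_\alpha\ge s$ for every $\alpha$.

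### 4.1 General Populations

**Theorem 4.1.** *Let $\alpha\ne\gamma$, $d=d(\alpha,\gamma)$ and $a>s$.*

*(i) Under (A1), if $\Lambda_\alpha(K)=O(K^{-2a})$, then $a_\gamma\ge\beta_d(a)$.*

*(ii) For every $M>1$, there is a population satisfying (A1) for which $\lambda_k^{(\alpha)}\asymp k^{-2a-1}$ and $\Lambda_\gamma(K)\ge cK^{-2\beta_d(a)}$ for some $c>0$ and all $K\ge1$.*

*Proof.* See Appendices B.1 and C. ∎

The loss occurs even among densities uniformly close to the uniform density. Part (i) concerns the exponent only: we do not determine whether $\Lambda_\gamma(K)=O(K^{-2\beta_d(a)})$ holds without a subpolynomial factor.

The theorem leads to a complete list of the possible relations between exponential and linear families.

**Corollary 4.1.** *A pair $(a,b)\in(s,\infty)^2$ equals $(a_0,a_1)$ for some population satisfying (A1) if and only if*

$$b\ge\beta(a)\quad\text{and}\quad a\ge\beta(b).$$

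*Under (A1), $a_0=s$ if and only if $a_1=s$, and $a_0=\infty$ if and only if $a_1=\infty$. Moreover, $\beta(a)\sim\sqrt{2sa}$ as $a\to\infty$.*

*Proof.* See Appendix D. ∎

Thus the logarithm can raise a large exponent $a$ to about $a^2/(2s)$ or lower it to about $\sqrt{2sa}$. It cannot turn polynomial decay into superpolynomial decay.

### 4.2 Light-Tailed Component Scores

Theorem 4.1(ii) relies on rare subpopulations. The next condition excludes that mechanism.

**(C1)** For each $q<\infty$ there is a constant $C_q$ such that $(E|\zeta|^q)^{1/q}\le C_q(E\zeta^2)^{1/2}$ for every finite linear combination $\zeta$ of the scores of $\psi_\alpha p$.

By the Marcinkiewicz–Zygmund inequality, (C1) holds if the standardized scores are independent and their moments of each order are bounded uniformly in $k$.

**Theorem 4.2.** *Let $\alpha\ne\gamma$, $d=d(\alpha,\gamma)$ and $a>s$.*

*(i) Under (A1) and (C1), if $\Lambda_\alpha(K)=O(K^{-2a})$, then $a_\gamma\ge\bar\beta_d(a)$.*

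*(ii) For $\alpha\in\{0,1\}$ and every $M>1$, there is a population satisfying (A1) and (C1) for which $\lambda_k^{(\alpha)}\asymp k^{-2a-1}$ and $a_\gamma=\bar\beta_d(a)$. Its standardized scores are independent symmetric signs.*

*(iii) If the conditions of (i) hold and the eigenfunctions of $\psi_\alpha p$ are uniformly bounded, then $a_\gamma\ge a$.*

*Proof.* See Appendices B.2 and C. ∎

Since $a-\bar\beta_d(a)=\{a-\beta_d(a)\}/(2s+1)$, light tails divide the largest possible loss by exactly $2s+1$. Part (iii) is the counterpart here of the theorem of Li and Zhang (2026). It shows that exponential families can have a better exponent than linear families only if the scores of the log-density violate (C1) or its eigenfunctions are not uniformly bounded.

### 4.3 Fitting a New Subpopulation

Suppose that the population is known and that $X_1,\dots,X_N$ are sampled independently from a new draw $p$. The risk of an estimator is $E\|\hat p-p\|_{L^2}^2$, averaged over both $p$ and the sample.

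Call $\hat p$ *linear* if $\hat p(t)=N^{-1}\sum_j\kappa(X_j,t)$ for some $\kappa\in L^2(\mathcal T^2)$, which may depend on $N$ and on the population. This class contains kernel and series estimators with fixed tuning parameters, as well as their affine shrinkage toward the population mean.

**Corollary 4.2.** *Assume (A1) and $\Lambda_0(K)=O(K^{-2a})$ with $a>s$.*

*(i) A fit based on $\mathcal P_K$, truncated to $[1/M,M]$, has risk $O\{(\log N/N)^{2a/(2a+1)}\}$ for a suitable $K$.*

*(ii) For every $0<b<\beta(a)$, there are linear estimators with risk $O(N^{-2b/(2b+1)})$.*

*(iii) For some such population, every linear estimator has risk at least $cN^{-2\beta(a)/(2\beta(a)+1)}$, where $c>0$.*

*Proof.* See Appendix D. ∎

Gaps between linear and nonlinear density estimators are known for Besov classes (Donoho et al. 1996). The gap here arises from the scale on which information is pooled.

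## Appendix A: Auxiliary Results

Regard a random function as a kernel $g\in L^2(\Omega\times\mathcal T)$, with norm $\|g\|_2$. Its rank is at most $K$ if almost all its paths lie in one $K$-dimensional linear space. Rank is subadditive, and it is submultiplicative under pointwise products. In terms of the singular values $\sigma_k$ of $g$, put

$$e_K(g)=\inf_{\operatorname{rank}h\le K}\|g-h\|_2=\Big(\sum_{k>K}\sigma_k^2\Big)^{1/2},\qquad \|g\|_*=\sum_k\sigma_k.$$

Neither quantity increases under an orthogonal projection in either variable, and in particular under restriction to a measurable rectangle. Since $\sigma_{K+1}\le\|g\|_*/K$,

$$e_K(g)\le K^{-1/2}\|g\|_*.\tag{A.1}$$

For $f=\psi_\alpha p$ we have $e_{K+1}(f)^2\le\Lambda_\alpha(K)\le e_K(f)^2$. In (2.1), multiplication by $c_1$ changes $e_K$ by a bounded factor, and addition of $c_2$ shifts $K$ by at most one. It therefore suffices to compare $e_K(f)$ with $e_K(\Phi(f))$.

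Under (A1), the derivatives of $f$ up to order $s$ are uniformly bounded, and $f$ takes values in a compact interval on which $\Phi$ is smooth. The constants $c,C$ below may change from line to line and never depend on $K$, $R$ or $N$.

**Lemma A.1.** *Let $b>0$. If $e_K(f^l)=O(K^{-b})$ for every integer $l\ge1$, then $e_K(\Phi(f))=O(K^{-b'})$ for every $b'<b$.*

*Proof.* Fix $\epsilon>0$ and divide $\mathcal T$ into $n=\lceil K^\epsilon\rceil$ equal cells. On each cell let $f_*$ be the value of $f$ at the left endpoint, so that $|f-f_*|\le C/n$. With $L=\lceil b/\epsilon\rceil$, Taylor's formula about $f_*$ and the binomial theorem give, uniformly,

$$\Phi(f)=\sum_{l=0}^{L-1}g_lf^l+O(K^{-b}).$$

Each $g_l$ is a bounded function of $f_*$ and so has rank at most $n$. Hence $e_{LnK}(\Phi(f))\le CK^{-b}$. This gives the exponent $b/(1+\epsilon)$. ∎

**Lemma A.2.** *Let $\tau$, $x_1,\dots,x_l$ and $w_1,\dots,w_l$ be any nonnegative numbers such that, for $1\le i\le l$,*

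$$ax_i\le w_i+\tau,\qquad x_1+\dots+x_l\ge1,\qquad w_i/s+x_{i+1}+\dots+x_l\ge1.$$

*Then $\tau+\sum_iw_i\ge\beta_l(a)$.*

*Proof.* Write $W=\tau+\sum_iw_i$ and $S_m=\sum_{i>l-m}(w_i+\tau)$. For $0\le m<l$, the first and third conditions give $w_{l-m}\ge s-sS_m/a$. Thus $S_{m+1}\ge\rho S_m+s+\tau$. As $S_0=0$, it follows for $1\le m\le l$ that

$$W\ge S_m-(m-1)\tau\ge L_m(\tau):=a(1+\tau/s)(1-\rho^m)-(m-1)\tau.$$

The functions $L_m$ are affine, and $L_m(\tau_m)=L_{m+1}(\tau_m)=b_m$. The sequence $\tau_m$ decreases from $\tau_1=a-s$, so there are three cases.

- If $\tau\ge\tau_1$, then $W\ge L_1(\tau)=s+\tau\ge b_1$.
- If $\tau_{m+1}\le\tau\le\tau_m$ with $m<l$, then $W\ge L_{m+1}(\tau)\ge\min(b_m,b_{m+1})$.
- If $\tau\le\tau_l$, the first two conditions give $S_l\ge a$, so $W=S_l-(l-1)\tau\ge b_l$. ∎

The next lemma is the product inequality. Its proof uses the classical factorization of entrywise products through tensor products, which goes back to Schur. See Lee et al. (2008) for the relation between such factorizations and the trace norm.

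**Lemma A.3.** *Let $a>1/2$, $0<\epsilon<1$ and $\delta>0$, and let $K_1,\dots,K_m$ be positive integers with product $\bar K$. Suppose that kernels $G_1,\dots,G_m$ satisfy*

$$|G_i|\le1,\qquad e_K(G_i)\le\delta(K_i/K)^a\quad\text{for all }K\ge K_i.$$

*Then $e_{C\bar K}(G_1\cdots G_m)\le C\delta^{1-\epsilon}$, where $C$ depends only on $a$, $m$ and $\epsilon$.*

*Proof.* The claim is trivial for $\delta\ge1$, so let $\delta<1$. Write $G_i=H_i+Z_i$, where $H_i$ consists of the first $K_i$ terms of the singular value decomposition. Then $\|Z_i\|_2\le\delta$. The Cauchy–Schwarz inequality on dyadic blocks of singular values gives

$$\|Z_i\|_*\le\sum_{j\ge0}(2^jK_i)^{1/2}e_{2^jK_i}(G_i)\le C\delta K_i^{1/2}.$$

*Step 1: one rectangle.* Let $Q=A\times B\subset\Omega\times\mathcal T$ have measure $|Q|>\delta^2$, and put $\|W\|_Q=|Q|^{-1/2}\|1_QW\|_*$. Since $H_i$ has rank at most $K_i$ and $\|1_QH_i\|_2\le|Q|^{1/2}+\delta$,

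$$\|H_i\|_Q\le2K_i^{1/2},\qquad \|Z_i\|_Q\le C\delta|Q|^{-1/2}K_i^{1/2}\le CK_i^{1/2}.\tag{A.2}$$

By its singular value decomposition on $Q$, each of these $2m$ kernels $W$ can be written almost everywhere on $Q$ as

$$W(\omega,t)=\langle U_W(\omega),V_W(t)\rangle_{\ell^2},$$

where the average of $\|U_W\|^2$ over $A$ and the average of $\|V_W\|^2$ over $B$ both equal $\|W\|_Q$.

Let $0<\vartheta<1$. By Markov's inequality there are sets $A'\subset A$ and $B'\subset B$, each omitting a fraction at most $\vartheta$, on which

$$\|U_W\|^2,\ \|V_W\|^2\le(2m/\vartheta)\|W\|_Q$$

for all $2m$ kernels. Put $Q'=A'\times B'$.

For any choices $W_i\in\{H_i,Z_i\}$, we have $\prod_iW_i=\langle\bigotimes_iU_{W_i},\bigotimes_iV_{W_i}\rangle$. The trace norm of a kernel $\langle U,V\rangle$ is at most $(\int\|U\|^2)^{1/2}(\int\|V\|^2)^{1/2}$. Therefore

$$\Big\|1_{Q'}\prod_iW_i\Big\|_*\le|Q|^{1/2}(2m/\vartheta)^m\prod_i\|W_i\|_Q.$$

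The difference $\prod_iG_i-\prod_iH_i$ is a sum of $2^m-1$ such products, each containing some $Z_i$. By (A.2), its restriction to $Q'$ has trace norm at most $C\vartheta^{-m}\delta\bar K^{1/2}$. The kernel $1_{Q'}\prod_iH_i$ is bounded and has rank at most $\bar K$. Hence (A.1) gives

$$e_{2\bar K}\Big(1_{Q'}\prod_iG_i\Big)\le C\vartheta^{-m}\delta.\tag{A.3}$$

*Step 2: iteration.* Take $D=\lceil2m/\epsilon\rceil$ and $\vartheta=\delta^{2/D}$. The set $Q\setminus Q'$ is a disjoint union of two rectangles, each of measure at most $\vartheta|Q|$. Starting from $\Omega\times\mathcal T$, apply Step 1 repeatedly to every remaining rectangle of measure greater than $\delta^2$.

The process stops within $D$ generations. It partitions the space into at most $2^D$ rectangles satisfying (A.3) and at most $2^D$ rectangles of measure at most $\delta^2$. On each of the latter, $\prod_iG_i$ has $L^2$ norm at most $\delta$. Adding the approximations and using $\vartheta^{-m}\le\delta^{-\epsilon}$ proves the claim. ∎

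## Appendix B: Proofs of the Upper Bounds

We have $e_K(f)\le CK^{-a}$. If $d<\infty$, then $\Phi(f)=f^d$, and if $d=\infty$, Lemma A.1 applies. It thus suffices to fix $l$ and show that $e_K(f^l)=O(K^{-b})$ for every $b$ below $\beta_l(a)$, $\bar\beta_l(a)$ or $a$, according to the statement being proved. As in hyperbolic cross approximation (Dũng et al. 2018), we split $f^l$ into products and weigh the rank of each against its size. The symbols $x_i,y_i$ are defined afresh in each proof.

Let $P_j$ be the orthogonal projection in $t$ onto piecewise polynomials of degree less than $s$ on the $2^j$ dyadic cells of level $j$. These projections are uniformly bounded on $L^\infty$, so Taylor's formula gives $\|f-P_jf\|_\infty\le C2^{-sj}$. Put $g_0=P_0f$ and $g_j=(P_j-P_{j-1})f$ for $j\ge1$. Each $g_j$ is an orthogonal projection of $f$, and

$$\|g_j\|_\infty\le C_02^{-sj},\qquad e_K(g_j)\le CK^{-a}.\tag{B.1}$$

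Let $R=2^r$ with $r\ge1$ an integer. Up to a uniform error $O(R^{-a})$, the kernel $f^l$ is a sum of $O(r^l)$ products

$$g_{j_1}\cdots g_{j_l},\qquad 0\le j_1\le\dots\le j_l\le\lceil ar/s\rceil.\tag{B.2}$$

For each such product write $y_i=j_i/r$ and $y_0=0$.

### B.1 Proof of Theorem 4.1(i)

Fix $0<b<\beta_l(a)$ and $0<\epsilon<1$. For a product (B.2), set $w_i=sy_i$ and $\tau=b-\sum_iw_i$. If $\tau\le0$, the product is $O(R^{-b})$ by (B.1), and we discard it.

Otherwise put $x_i=(w_i+\tau)/a$. Since $\tau+\sum_iw_i<\beta_l(a)$, the second or third condition of Lemma A.2 fails. Thus, for some $0\le i\le l$,

$$y_i+x_{i+1}+\dots+x_l<1.\tag{B.3}$$

The product of the first $i$ factors is a piecewise polynomial of bounded degree on $R^{y_i}$ cells. It has rank $O(R^{y_i})$ and supremum norm $O(R^{-w_1-\dots-w_i})$. If $i=l$, its rank is $O(R)$ and we retain it exactly.

If $i<l$, put $G_k=C_0^{-1}R^{w_k}g_{j_k}$ and $K_k=\lceil R^{x_k}\rceil$ for $k>i$. By (B.1),

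$$|G_k|\le1,\qquad e_K(G_k)\le CR^{w_k}K^{-a}\le CR^{-\tau}(K_k/K)^a.$$

Since $\tau<a$, Lemma A.3 approximates $\prod_{k>i}G_k$ with rank $O(R^{x_{i+1}+\dots+x_l})$ and error $O(R^{-\tau+\epsilon a})$. Undo the normalization and multiply by the first $i$ factors. By (B.3), the resulting approximation to (B.2) has rank $O(R)$, and its error is $O(R^{-b+\epsilon a})$.

The constants are uniform over the products, so

$$e_{Cr^lR}(f^l)\le Cr^lR^{-b+\epsilon a}.$$

Here $r=\log_2R$, and $b<\beta_l(a)$ and $\epsilon$ are arbitrary. This proves the assertion. ∎

### B.2 Proof of Theorem 4.2(i) and (iii)

Write $|\zeta|_2=(E\zeta^2)^{1/2}$, and let $\mathcal H$ be the closed span of $1$ and the scores in $L^2(\Omega)$. Condition (C1) extends to $\mathcal H$ by the triangle inequality and Fatou's lemma. Hölder's inequality then gives

$$|\zeta_1\cdots\zeta_l|_2\le C|\zeta_1|_2\cdots|\zeta_l|_2\qquad(\zeta_i\in\mathcal H).\tag{B.4}$$

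Let $\Pi_0$ be the orthogonal projection onto the constants. For $1\le k<r$, let $\Pi_k$ project onto the span of $\{\eta_\nu:2^{k-1}\le\nu<2^k\}$, and let $\Pi_r$ project onto the rest of $\mathcal H$. Then $f=\sum_{k\le r}\Pi_kf$ and $\|\Pi_kf\|_2\le C2^{-ak}$. For $k<r$, the rank of $\Pi_k$ is at most $2^k$.

*Part (iii).* Boundedness of $\mu$ and of the eigenfunctions gives $|\Pi_kf(t)|_2\le C2^{-ak}$ for almost every $t$. A product $\prod_i\Pi_{k_i}f$ has rank at most $R$ if $\sum_ik_i<r$. Otherwise it has norm $O(R^{-a})$ by (B.4). Hence $e_{Cr^lR}(f^l)\le Cr^lR^{-a}$.

*Part (i).* Put $g_{jk}=\Pi_kg_j$. Projections in different variables commute, so

$$\sup_t|g_{jk}(t)|_2\le C_02^{-sj},\qquad\|g_{jk}\|_2\le C2^{-ak}.$$

On a cell $I$ of level $j$, the function $|g_{jk}(t)|_2^2$ is a nonnegative polynomial of bounded degree. Therefore $M_I=\sup_{t\in I}|g_{jk}(t)|_2$ satisfies

$$M_I^2|I|\le C\int_I|g_{jk}(t)|_2^2\,dt.$$

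Delete from $g_{jk}$ the cells with $M_I\le C_0R^{-a}$. By (B.4), this changes any product of $l$ such kernels by $O(R^{-a})$. Group the remaining cells by the integer $m$ for which $C_02^{-m-1}<M_I\le C_02^{-m}$. Then $sj\le m\le ar$, and the union $B$ of the cells in one group satisfies $|B|\le C2^{2m-2ak}$.

This splits the products (B.2) into $O(r^{3l})$ products of the form

$$G=\prod_{i=1}^lg_{j_ik_i}1_{B_i},\qquad j_1\le\dots\le j_l,$$

where $B_i$ has group index $m_i$. Put $x_i=k_i/r$ and $v_i=(m_i+c_*)/r$. For a sufficiently large constant $c_*\ge0$,

$$v_i\ge sy_i,\qquad |B_i|\le R^{2v_i-2ax_i},\qquad \sup_{t\in B_i}|g_{j_ik_i}(t)|_2\le CR^{-v_i}.$$

We may assume that $\bigcap_iB_i$ has positive measure. Define $0\le u_1\le\dots\le u_l$ by $|B_1\cap\dots\cap B_i|=R^{-2u_i}$. The last display and (B.4) imply

$$ax_i\le v_i+u_i,\qquad \|G\|_2\le CR^{-u_l-\sum_iv_i}.\tag{B.5}$$

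Because the levels are ordered, $B_1\cap\dots\cap B_i$ is a union of $R^{z_i}$ cells of level $j_i$, where $z_i=y_i-2u_i\ge0$. The product of the first $i$ factors therefore has rank $O(R^{z_i})$. Set $z_0=0$. If

$$z_i+x_{i+1}+\dots+x_l<1$$

for some $0\le i\le l$, then none of the later factors involves $\Pi_r$, and $G$ has rank $O(R)$. We retain all such products.

For any other product, put $w_i=v_i-2su_i$ and $\tau=(2s+1)u_l$. Then $w_i\ge sz_i\ge0$, and (B.5) gives $ax_i\le w_i+\tau$. All conditions of Lemma A.2 hold. Using that lemma and $\sum_i(v_i+u_i)\ge a\sum_ix_i\ge a$, we obtain

$$(2s+1)\Big(u_l+\sum_iv_i\Big)=\Big(\tau+\sum_iw_i\Big)+2s\sum_i(v_i+u_i)\ge\beta_l(a)+2sa.$$

By (B.5), $\|G\|_2\le CR^{-\bar\beta_l(a)}$. Discarding these products gives

$$e_{Cr^{3l}R}(f^l)\le Cr^{3l}R^{-\bar\beta_l(a)}.\qquad∎$$

## Appendix C: Proofs of Sharpness

We return to the notation of Section 2.3.

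*The blocks.* Intervals of generation $i$ have length $3^{1-i}/(n_1\cdots n_i)\asymp R^{-y_i}$. Hence the derivatives of $F_R$ up to order $s$ are bounded uniformly in $R$ and in the signs.

The functions $\phi_{i,m}$ have integral zero and squared norm of order $1/n_i$, not depending on $m$. They are mutually orthogonal. Indeed, supports within one generation are disjoint, and a function from an earlier generation is constant on each interval of a later one. The $i$th layer of (2.4) thus has $n_i$ equal singular values and squared norm of order $R^{-2sy_i}$.

Put $x_*=0$ if $\alpha=0$ and $x_*=1$ otherwise. Since $l\le d$, we have $\Phi^{(l)}(x_*)\ne0$.

**Lemma C.1.** *There are $c,\varepsilon_0>0$ such that, for all $R$, all $0<\varepsilon\le\varepsilon_0$ and all $K\le R/2$,*

$$e_K\big(\Phi(x_*+\varepsilon F_R)\big)\ge c\,\varepsilon^lR^{-s\sum_iy_i}.$$

*Proof.* For $\mathbf m=(m_1,\dots,m_l)$, let $J_{\mathbf m}$ be the middle third of $I_{m_1\dots m_l}$, and let $W_{\mathbf m}=\prod_i\xi_{i,m_i}$. The variables $W_{\mathbf m}$ are orthonormal. The intervals $J_{\mathbf m}$ are disjoint, have equal lengths, and have total length $3^{-l}$.

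On $J_{\mathbf m}$ we have $\varepsilon F_R=\sum_i\varepsilon_i\xi_{i,m_i}$, where $\varepsilon_i=\varepsilon R^{-sy_i}$. For $t\in J_{\mathbf m}$, consider $E\{\Phi(x_*+\varepsilon F_R(t))W_{\mathbf m'}\}$. If $\mathbf m'\ne\mathbf m$, it vanishes, because $W_{\mathbf m'}$ contains a sign independent of all other factors. If $\mathbf m'=\mathbf m$, it is a mixed difference of order $l$ and equals

$$\nu=2^{-l}\int_{\prod_i[-\varepsilon_i,\varepsilon_i]}\Phi^{(l)}(x_*+z_1+\dots+z_l)\,dz.$$

For small $\varepsilon_0$, we have $|\nu|\ge c\prod_i\varepsilon_i$.

Restrict the kernel to $\bigcup J_{\mathbf m}$ and project it onto the span of the $W_{\mathbf m}$. The result is $\nu\sum_{\mathbf m}W_{\mathbf m}1_{J_{\mathbf m}}$. It has $\prod_in_i\ge R$ equal singular values and squared norm $3^{-l}\nu^2$. At least half of this squared norm remains after removing $K\le R/2$ components. ∎

*The eigenvalues on the first scale.* In both constructions, $F$ is a sum of pieces indexed by $(R,i)$, obtained from $F$ by mutually orthogonal projections in $L^2(\Omega)$. By (2.3), and since $A_R^2h_R=A^2R^{-2\tau_l}$, each piece has $n_i$ equal singular values and squared norm of order

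$$R^{-2\tau_l-2sy_i}=R^{-2ax_i}\asymp n_i^{-2a}.$$

For each $i$, the numbers $n_i$ grow geometrically along $R=2,4,\dots$. Retaining the pieces with $n_i\le K$ gives rank $O(K)$ and squared error $O(K^{-2a})$. Projecting onto a single piece with $2K\le n_1\le CK$ gives $e_K(F)\ge cK^{-a}$. Thus $e_K(F)\asymp K^{-a}$.

Now $\psi_0p=F$ if $\alpha=0$. Otherwise $\psi_\alpha p$ is $1+F$ times a random constant bounded above and below. In both cases $\Lambda_\alpha(K)\asymp K^{-2a}$. Also $\psi_\gamma p=c_1\Phi(x_*+F)+c_2$, where $c_1,c_2$ have the properties stated after (2.1). It remains to check the assumptions and to bound $e_K(\Phi(x_*+F))$ from below. Given $K$, choose $R$ with $2K\le R<4K$.

*Proof of Theorem 4.1(ii).* Use rare variation. The $C^s$ norm of $F$ is $O(A)$, so (A1) holds with any prescribed $M>1$ when $A$ is small. Restrict to the event that the block $R$ is drawn. Lemma C.1 and (2.3) give

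$$e_K(\Phi(x_*+F))\ge cR^{-\tau_l-s\sum_iy_i}=cR^{-b_l}\ge c'K^{-\beta_d(a)}.\qquad∎$$

*Proof of Theorem 4.2(ii).* Use localized variation. The summand on $T_R$ has $C^s$ norm at most $CA_Rh_R^{-s}\le CA(\log R)^{-s-1/2}$. The supports are disjoint, so the sum converges in $C^s$, and (A1) holds for small $A$.

Since $\int F=0$, we have $\psi_\alpha p=x_*+F$ for $\alpha\in\{0,1\}$. By orthogonality, the series defining $F$ is a Karhunen–Loève expansion whose standardized scores are the signs. Khintchine's inequality gives (C1).

Restrict to $T_R$ and apply Lemma C.1 with $\varepsilon=A_R$. This gives

$$e_K(\Phi(x_*+F))\ge ch_R^{1/2}A_R^lR^{-s\sum_iy_i}=c'A_R^{l-1}R^{-b_l}.$$

Here $A_R=R^{-2s\tau_l/(2s+1)+o(1)}$ and $(l-1)\tau_l=a-b_l$. Hence

$$a_\gamma\le b_l+\frac{2s}{2s+1}(a-b_l)=\bar\beta_d(a).$$

Part (i) gives equality. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 4.1.* By (2.3) and $y_l=1$, every $b_l$ exceeds $s$, so $\beta(a)>s$. The convergence $b_l\to a$ is locally uniform in $a$, while $b_2<a$. Thus $\beta$ is locally a minimum of finitely many continuous functions, and is continuous.

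For the asymptotic formula, put $u=-\log\rho\ge s/a$ and fix a small $\epsilon>0$. If $lu\ge\epsilon$, then $b_l\ge a\{1-\epsilon/(e^\epsilon-1)\}$. If $lu\le\epsilon$, then (2.3) gives

$$b_l=\{1+O(\epsilon)\}\{a/l+s(l+1)/2\}.$$

The last factor is minimized at $l\sim\sqrt{2a/s}$, which satisfies $lu\le\epsilon$ for large $a$. Letting $\epsilon\to0$ gives $\beta(a)\sim\sqrt{2sa}$.

These facts and Theorem 4.1(i), applied in both directions, prove necessity and the assertions about $s$ and $\infty$.

Conversely, suppose that $b\ge\beta(a)$ and $a\ge\beta(b)$. By the intermediate value theorem there are $a'\ge a$ and $b'\ge b$ with $\beta(a')=b$ and $\beta(b')=a$. Theorem 4.1 supplies populations with exponent pairs $(a',b)$ and $(a,b')$. Mix them with equal probabilities. A mixture $g$ of kernels $g_1,g_2$ satisfies

$$e_K(g)^2\ge\tfrac12\max_ie_K(g_i)^2,\qquad e_{2K}(g)^2\le\tfrac12\sum_ie_K(g_i)^2.$$

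The exponents of the mixture are therefore the coordinatewise minima, namely $(a,b)$. ∎

*Proof of Corollary 4.2.* For (i), use the mean and eigenfunctions of $\psi_0p$. Let $q_\theta$ be

$$\exp\Big(\theta_0+\mu+\sum_{k\le K}\theta_k\varphi_k\Big)$$

truncated to $[1/M,M]$. Let $\theta$ range over an $N^{-1}$-net of the ball of radius $3\log M$ in $\mathbb R^{K+1}$, with at most $(CN)^{K+1}$ points. This ball contains $(\int\log p,\eta_1,\dots,\eta_K)$, and the truncated exponential is $M$-Lipschitz. The candidate $q^*$ nearest to $p$ therefore satisfies $E\|q^*-p\|_{L^2}^2\le C\{\Lambda_0(K)+N^{-2}\}$.

Let $\mathbb P_N$ be the empirical measure and $\mathbb P$ the measure with density $p$. Choose $\hat p$ to minimize $\|q\|_{L^2}^2-2\mathbb P_Nq$ over the candidates. Then

$$\|\hat p-p\|_{L^2}^2\le\|q^*-p\|_{L^2}^2+2(\mathbb P_N-\mathbb P)(\hat p-q^*).$$

Given $p$, each $(q-q^*)(X_j)$ is bounded by $M$ and has variance at most $M\|q-q^*\|_{L^2}^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ the last term is at most

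$$\tfrac14\|\hat p-q^*\|_{L^2}^2+C(K\log N+x)/N.$$

Rearranging and integrating bounds the risk by $C\{\Lambda_0(K)+K\log N/N\}$. Take $K\asymp(N/\log N)^{1/(2a+1)}$.

For (ii) and (iii), let $\varphi_k$ now denote the eigenfunctions of $p$ with positive eigenvalues. They are orthogonal to the constants. The linear estimator

$$Ep+\sum_{k\le K}\big(\mathbb P_N\varphi_k-\langle Ep,\varphi_k\rangle\big)\varphi_k$$

has risk at most $\Lambda_1(K)+MK/N$. Theorem 4.1(i) and optimization over $K$ give (ii).

For an arbitrary linear estimator, put $Sg=\int\kappa(x,\cdot)g(x)\,dx$. Its expected squared bias is at least $\sum_k\lambda_k^{(1)}\|S\varphi_k-\varphi_k\|_{L^2}^2$. Since $p\ge1/M$, Bessel's inequality shows that its integrated conditional variance is at least $(MN)^{-1}\sum_k\|S\varphi_k\|_{L^2}^2$. Minimizing term by term bounds the risk below by

$$\sum_k\frac{\lambda_k^{(1)}}{1+MN\lambda_k^{(1)}}\ge\frac1{2M}\sum_k\min\{\lambda_k^{(1)},N^{-1}\}=\frac1{2M}\min_{K\ge0}\Big\{\Lambda_1(K)+\frac KN\Big\}.$$

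Theorem 4.1(ii) now gives (iii). ∎
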